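# Approximate inference in multilayer Bayesian networks of arbitrary depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of approximate inference in layered Bayesian networks of width $N$ with weights of size $O(1/N)$. For every depth $L$ and every pattern of evidence, a randomized algorithm estimates the likelihood to relative error $\varepsilon$, and samples the posterior, in time $N^{O(\log N/\log\log N)}\,\mathrm{poly}(L/\varepsilon)$. Under the randomized Exponential Time Hypothesis the order of this exponent is optimal, already for noisy-OR networks with $N\log^3N$ findings. For noisy-OR networks with leaks bounded away from zero and $O(N)$ findings, the algorithm runs in polynomial time at every depth.

## 1 Introduction

Inference in a graphical model can be tractable because the graph is thin, so that dynamic programming applies. It can also be tractable because each node averages many weak influences, so that mean-field approximations apply. A deep layered network with small weights has some of each structure, but neither method handles it alone. Dynamic programming needs $2^N$ states per layer. The mean-field equations can have many solutions and can amplify errors from one layer to the next.

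Kearns and Saul (1998, 1999) and Ng and Jordan (2000) analyzed networks whose weights are at most $\tau/N$, for a constant $\tau$. They obtained rates of convergence for the absolute error in the likelihood. Ng and Jordan ended by asking how their approach would perform in multilayer networks. The general problem behind this question has two difficulties: the depth may grow, and so may the number $K$ of findings. In the second case the likelihood is typically exponentially small, and only a relative error guarantee says anything about posterior probabilities.

In the current paper we solve this general problem for every constant $\tau$, with no assumption that the network forgets its past or that the evidence is typical. Up to factors polynomial in $L/\varepsilon$, the running times are as follows.

| Networks | Findings | Time |
|---|---|---|
| any smooth transfer function | arbitrary | $N^{O(\log N/\log\log N)}$ |
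| any smooth transfer function | $K\le N^{1-\alpha}$ | $N^{O(1/\alpha)}$ |
| noisy-OR with leaks | arbitrary | $N^{O(1+K/N)}$ |
| noisy-OR with leaks (conditional lower bound) | $K\le N\log^3N$ | $N^{\Omega(\log N/\log\log N)}$ |

The general problem therefore has intermediate complexity. Under the randomized Exponential Time Hypothesis it is neither solvable in polynomial time nor NP-hard.

## 2 Background

### 2.1 Multilayer networks

The network has layers $x_1,\dots,x_L\in\{0,1\}^N$, where $N\ge16$ and narrower layers are padded with isolated nodes. Given the preceding layer, the nodes of layer $\ell$ are independent, with
$$P(x_{\ell i}=1\mid x_{\ell-1})=\psi(\theta_{\ell i}+u_{\ell i}),\qquad u_\ell=W_\ell x_{\ell-1},\qquad W_1=0.$$
The evidence $f$ fixes any $K$ nodes, in any layers. These are the *findings*, and the other nodes are *hidden*. We write $P(f)$ for the likelihood and $\pi$ for the posterior. Configurations are always taken to agree with $f$.

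Let $g_{\ell i}(1,u)=\log\psi(\theta_{\ell i}+u)$ and $g_{\ell i}(0,u)=\log(1-\psi(\theta_{\ell i}+u))$. Primes denote derivatives in $u$. Let $I_{\ell i}$ be the smallest interval containing all values of $(W_\ell y)_i$ for $y\in\{0,1\}^N$. For constants $B,\tau\ge1$ we assume:

**(A1)** The functions $g_{\ell i}$ are finite and satisfy $|g'_{\ell i}|,|g''_{\ell i}|\le B$ on $I_{\ell i}$.

**(A2)** Every $W_\ell$ has Frobenius norm $\|W_\ell\|_F\le\tau$.

Condition (A1) holds for sigmoid networks with arbitrary biases. It also holds for *leaky noisy-OR networks*, which have $\psi(z)=1-e^{-z}$, nonnegative weights, and leaks $\theta_{\ell i}\ge\theta_{\min}$ for a constant $\theta_{\min}>0$. Condition (A2) holds when all weights have magnitude at most $\tau/N$. It also permits a bounded number of strong connections between consecutive layers.

The letters $C,c$ and the notation $O(\cdot)$ stand for constants depending only on $\tau$, $B$ and, where relevant, $\theta_{\min}$. The norm $|\cdot|$ is Euclidean, and $\|\cdot\|$ is the operator norm. We count real arithmetic operations, with $\psi,\psi',\exp,\log$ at unit cost and singular value decompositions at polynomial cost.

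### 2.2 Variational algorithms

Jaakkola and Jordan (1999) gave a variational upper bound on the likelihood for two-layer noisy-OR networks such as QMR-DT. For weights $O(1/N)$ and fixed $K$, Kearns and Saul (1998) obtained bounds with absolute error $O(\sqrt{\log N/N})$, and they later extended their method to several layers (Kearns & Saul, 1999). For two layers, Ng and Jordan (2000) gave the rate $O(1/N)$ for the Jaakkola–Jordan bound and the rate $O(N^{-\lceil (k+1)/2\rceil})$ for a Taylor expansion of order $k$.

Eldan and Gross (2018) showed that Gibbs distributions of low gradient complexity are close to mixtures of product distributions that nearly solve the mean-field equations. We use the same picture. We need it in a form accurate enough for importance sampling, and we need to enumerate the mixture components at a cost independent of the depth.

### 2.3 Sampling algorithms

Approximate inference is NP-hard in general networks (Dagum & Luby, 1993). When conditional probabilities are not extreme, likelihood weighting achieves small relative error at a cost exponential in $K$ (Dagum & Luby, 1997).

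The closest relative error guarantee is that of Koehler, Lee and Risteski (2022). They sample an Ising model, and estimate its partition function, in polynomial time when its spectrum has a bounded number of outliers of bounded size. Their bound is exponential in the number of outliers. In a layered model that number can be proportional to $L$, and the posterior of a belief network is in general not an Ising model.

Our algorithm runs dynamic programming on randomly drawn pools of states. This device is taken from the stochastic mesh of Broadie and Glasserman (2004) and the embedded hidden Markov models of Neal, Beal and Roweis (2004). The difficulty is to draw the pools so that they can be small.

## 3 An algorithm based on lists of mean-field solutions

Layer $\ell$ receives the input $u_\ell$ from its parents. To first order, its children act on it through the field
$$v_\ell=W_{\ell+1}^{\top}s_{\ell+1},\qquad\text{where } s_{\ell i}=g'_{\ell i}(x_{\ell i},u_{\ell i}).$$
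We call $h_\ell=(u_\ell,v_\ell)$ the *message* at layer $\ell$. It is a function of the configuration $x$. With the norm $|h|=\max(|u|,|v|)$, all messages satisfy $|h_\ell|\le R:=\tau B\sqrt N$. To avoid boundary cases, we imagine layers of isolated hidden nodes at all $\ell<1$ and $\ell>L$. Their messages are zero.

For any $h=(u,v)$, define a product distribution on the states of layer $\ell$ that agree with $f$:
$$Q_\ell^h(y)\propto\exp\sum_i\big(g_{\ell i}(y_i,u_i)+v_iy_i\big).$$
Here each $u_i$ is first clipped to $I_{\ell i}$. Let $\bar x_\ell(h)$ and $\bar s_\ell(h)$ be the means of $y$ and of $(g'_{\ell i}(y_i,u_i))_i$ under $Q^h_\ell$. By (A1), both maps are $\Lambda$-Lipschitz for a constant $\Lambda\ge1$.

Set $\delta=\varepsilon/36$ and $\eta=C_0\sqrt{\log(L/\delta)}\ge1$, where $C_0$ is a large constant. A configuration is *typical* if it satisfies the mean-field equations to within $\eta$:
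$$|u_{\ell+1}-W_{\ell+1}\bar x_\ell(h_\ell)|\le\eta,\qquad |v_{\ell-1}-W_\ell^\top\bar s_\ell(h_\ell)|\le\eta\qquad\text{for all }\ell. \tag{1}$$
Lists $\mathcal H_1,\dots,\mathcal H_L$ of candidate messages are *adequate* if, with posterior probability at least $1-2\delta$, the configuration is typical and every $h_\ell$ lies within $O(\eta)$ of a member of $\mathcal H_\ell$.

The algorithm has three steps.

1. Compute adequate lists, as described in Sections 3.3 and 3.4.
2. Let $q_\ell$ be the uniform mixture of the $Q_\ell^h$ over $h\in\mathcal H_\ell$. Independently for each layer, draw $M$ independent states $\xi_\ell^1,\dots,\xi_\ell^M$ from $q_\ell$.
3. Use the forward recursion for hidden Markov models to compute
$$\hat P=\frac1{M^L}\sum_{j_1,\dots,j_L}\ \prod_{\ell=1}^L\frac{P(\xi_\ell^{j_\ell}\mid\xi_{\ell-1}^{j_{\ell-1}})}{q_\ell(\xi_\ell^{j_\ell})}. \tag{2}$$
By a backward pass, draw one path with probability proportional to its term in (2).

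### 3.1 Analysis

We say that the algorithm *has accuracy $\varepsilon$* if $|\hat P/P(f)-1|\le\varepsilon$ with probability at least $3/4$, and the law of the sampled path is within $\varepsilon$ of $\pi$ in total variation. Posterior marginals can then be estimated to small relative error as ratios of two likelihoods.

**Theorem 1** *Assume (A1) and (A2). For any evidence and any $\varepsilon\in(0,1)$, the algorithm achieves accuracy $\varepsilon$ in time*
$$N^{C\min\{L,\ \log N/\log\log N\}}\,(L/\varepsilon)^C.$$

**Theorem 2** *Assume (A1), and suppose that all weights have magnitude at most $\tau/N$.*

*(a) If $K\le N^{1-\alpha}$ with $0<\alpha\le1$, the algorithm achieves accuracy $\varepsilon$ in time $N^{C/\alpha}(L/\varepsilon)^C$.*

*(b) For leaky noisy-OR networks, it achieves accuracy $\varepsilon$ in time $N^{C(1+K/N)}(L/\varepsilon)^C$.*

We first reduce both theorems to the construction of short lists.

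### 3.2 From lists to likelihoods

Fix $\ell$ and condition on all other layers. Write $W=W_{\ell+1}$. The conditional law of $y=x_\ell$ is
$$\nu(y)\propto\exp\Big(\sum_ig_{\ell i}(y_i,u_{\ell i})+H(y)\Big),\qquad H(y)=\sum_kg_{\ell+1,k}\big(x_{\ell+1,k},(Wy)_k\big).$$
The function $H$ is defined on all of $[0,1]^N$, and $\nabla H(x_\ell)=v_\ell$.

**Lemma 1** *For $C_0$ large enough, a configuration drawn from $\pi$ is typical with probability at least $1-\delta$.*

**Proof.** We use the concentration argument of Chatterjee (2007). We have $|\partial_i\partial_jH|\le J_{ij}:=B\sum_k|W_{ki}W_{kj}|$. The matrix $J$ is positive semidefinite with trace at most $B\tau^2$.

Let $\mu_i(y)$ be the conditional mean of $y_i$ under $\nu$, given the other coordinates. For hidden $i$, the log-odds of $\mu_i$ and of $\bar x_{\ell i}(h_\ell)$ differ by at most $J_{ii}$. At findings both quantities equal $y_i$. Hence
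$$|\mu(y)-\bar x_\ell(h_\ell)|\le B\tau^2. \tag{3}$$

For a unit vector $a$, put $F(y)=a^\top(y-\mu(y))$ and $\phi(t)=\mathrm E_\nu e^{tF}$. Flipping $y_i$ changes $F$ by at most $\Delta_i=|a_i|+\sum_jJ_{ij}|a_j|$, and $\sum_i|a_i|\Delta_i\le\sigma:=1+B\tau^2$. Let $F_i^1$ and $F_i^0$ be the values of $F$ with $y_i$ set to $1$ and to $0$. Then
$$\phi'(t)=\sum_{i\text{ hidden}}a_i\,\mathrm E\big[\mu_i(1-\mu_i)(e^{tF_i^1}-e^{tF_i^0})\big].$$
Now use $|e^b-e^{b'}|\le|b-b'|(e^b+e^{b'})/2$ and $\mu(1-\mu)(e^b+e^{b'})\le\mu e^b+(1-\mu)e^{b'}$. These give $|\phi'(t)|\le\sigma|t|\phi(t)/2$, so $\phi(t)\le e^{\sigma t^2/4}$. Averaging over a centered Gaussian $t$ of variance $1/\sigma$ gives $\mathrm E\,e^{F^2/(2\sigma)}\le\sqrt2$.

For a fixed matrix $A\ne0$, the ratio $|A(y-\mu)|^2/\|A\|_F^2$ is a convex combination of squares $F^2$ of this kind. By Jensen's inequality,
$$\mathrm E\exp\frac{|A(y-\mu)|^2}{2\sigma\|A\|_F^2}\le\sqrt2.$$
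The two residuals in (1) have the form $A(y-\bar x_\ell(h_\ell))$. For the first, $A=W_{\ell+1}$. For the second, $A=W_\ell^\top\mathrm{diag}\big(g'_{\ell i}(1,u_{\ell i})-g'_{\ell i}(0,u_{\ell i})\big)$. Both matrices are fixed by the conditioning and have Frobenius norm at most $2B\tau$. The lemma follows from (3), Markov's inequality and a union bound over the layers. $\square$

**Lemma 2** *Given adequate lists of size at most $S$, the algorithm has accuracy $\varepsilon$ with $M=\lceil S^3(L/\delta)^C\rceil$.*

**Proof.** Let $\mathcal G_0$ be the event in the definition of adequacy. Fix $\ell$ and the other layers $x_{-\ell}$. Partition the states $y$ that complete $x_{-\ell}$ to a member of $\mathcal G_0$ into at most $S^2$ cells, according to the list members nearest to $h_\ell$ and to $h_{\ell+1}$.

Consider one cell, with list member $\hat h\in\mathcal H_\ell$, and choose any $y^*$ in it. Let $h^*$ be the resulting message at layer $\ell$, and let $Q^*=Q_\ell^{h^*}$. Expanding $H$ around $y^*$ gives
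$$\nu(y)=\frac{Q^*(y)e^{r(y)}}{\mathrm E_{Q^*}e^r},\qquad |r(y)|\le\tfrac B2|W(y-y^*)|^2.$$
Since $y^*$ gives a typical configuration, $\mathrm E_{Q^*}|W(y-y^*)|^2\le\eta^2+\tau^2$. The denominator is therefore at least $e^{-C\eta^2}$, by Jensen's inequality. Within the cell $|W(y-y^*)|=O(\eta)$, because $Wy$ is part of $h_{\ell+1}$. Thus $\nu\le e^{C\eta^2}Q^*$ on the cell.

If product distributions $Q,Q'$ have log-odds vectors $b,b'$, then $\sum_yQ(y)^2/Q'(y)\le e^{|b-b'|^2/4}$. This holds because $\log(1+e^t)$ has second derivative at most $1/4$. Apply it to $Q^*$ and $Q_\ell^{\hat h}$, and use $q_\ell\ge Q_\ell^{\hat h}/S$. The sum of $\nu^2/q_\ell$ over the cell is then at most $Se^{C\eta^2}$. Summing over cells and averaging over $x_{-\ell}$,
$$\mathrm E_\pi\Big[\mathbf 1_{\mathcal G_0}\frac{\pi(x_\ell\mid x_{-\ell})}{q_\ell(x_\ell)}\Big]\le S^3e^{C\eta^2}.$$
We also have $\mathrm E_\pi[\pi(x_\ell\mid x_{<\ell})/\pi(x_\ell\mid x_{-\ell})]=1$. Put $\kappa=S^3e^{C\eta^2}(L/\delta)^2$. Markov's inequality, applied to both ratios at every layer, shows that
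$$\mathcal G=\{x:\ \pi(x_\ell\mid x_{<\ell})\le\kappa\,q_\ell(x_\ell)\text{ for all }\ell\}$$
has posterior probability at least $1-4\delta$.

For a set $U$ of layers, let $\pi(\mathcal G,x_U)$ be the probability that $\mathcal G$ holds and these layers take the values $x_U$. Write $\pi$ as the product of the $\pi(x_\ell\mid x_{<\ell})$. Bound the factors with $\ell\in U$, and sum out the other layers from last to first. This gives
$$\pi(\mathcal G,x_U)\le\prod_{\ell\in U}\kappa\,q_\ell(x_\ell).$$

Let $Y=\hat P/P(f)$, and let $Y(\mathcal E)$ be the part of $Y$ contributed by paths in an event $\mathcal E$. Then $\mathrm E\,Y(\mathcal E)=\pi(\mathcal E)$. The variable $Y(\mathcal G)$ is an average over index sequences $(j_1,\dots,j_L)$. Two sequences that differ at every layer give independent terms. The pairs that agree exactly on $U\ne\emptyset$ form a fraction at most $M^{-|U|}$ of all pairs. For each such pair, the product of the two terms has expectation
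$$\sum_{x_U}\frac{\pi(\mathcal G,x_U)^2}{\prod_{\ell\in U}q_\ell(x_\ell)}\le\kappa^{|U|}.$$
Hence $\mathrm{Var}\,Y(\mathcal G)\le(1+\kappa/M)^L-1\le\delta^2$ once $M\ge2\kappa L/\delta^2$. Since $e^{C\eta^2}$ is a fixed power of $L/\delta$, the stated $M$ suffices. We conclude that
$$\mathrm E|Y-1|\le\delta+2\pi(\mathcal G^c)\le9\delta=\varepsilon/4.$$

Markov's inequality gives the claim about $\hat P$. The sampled path lies in $\mathcal E$ with probability $\mathrm E[Y(\mathcal E)/Y]$. Since $|Y(\mathcal E)/Y-Y(\mathcal E)|\le|1-Y|$, this is within $\varepsilon$ of $\pi(\mathcal E)$. $\square$

### 3.3 Lists for arbitrary evidence

We describe the list for a layer $\ell_0$ by a polynomial-time procedure that is allowed to *guess* bits. The list consists of its outputs over all guesses. We fix a typical configuration and show that some sequence of guesses yields $h_{\ell_0}$ to within $O(\eta)$. If $b$ bits are guessed, Lemmas 1 and 2 give a total running time of $2^{O(b)}\mathrm{poly}(NL/\varepsilon)$.

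The basic tool is that a matrix satisfying (A2) contracts all but a few directions. Similar arguments bound the number of determining modes and the dimension of attractors in dissipative systems (Foias & Prodi, 1967; Mallet-Paret, 1976).

**Lemma 3** *Let $A$ be a known matrix with $\|A\|_F\le\tau$. Let $e$ be an unknown vector with $|e|\le\Lambda r$, where $r$ is known. For $0<\gamma\le1/2$, guessing $O(\gamma^{-2}\log(1/\gamma))$ bits determines $Ae$ to within $\gamma r$.*

**Proof.** Let $\Pi$ project onto the left singular vectors of $A$ with singular value above $\gamma/(2\Lambda)$. Its rank is $d\le4\Lambda^2\tau^2/\gamma^2$, and $|(I-\Pi)Ae|\le\gamma r/2$. Each of the $d$ coordinates of $\Pi Ae$ has magnitude at most $\tau\Lambda r$. Guess each to within $\gamma r/(2\sqrt d)$. $\square$

By (1) and Lemma 3, an estimate of $h_\ell$ with error at most $r$ yields estimates of $u_{\ell+1}$ and $v_{\ell-1}$ with error at most $\gamma r+\eta$. We call this a *$\gamma$-step*.

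**Proof of Theorem 1.** We guess a few coordinates at every layer of a window, and many coordinates only at its two ends.

Choose orthogonal projections $\Pi_\ell,\Pi'_\ell$ of rank at most $4\Lambda^2\tau^2$ such that
$$\|(I-\Pi_\ell)W_\ell\|\le\frac1{2\Lambda},\qquad\|(I-\Pi'_\ell)W_{\ell+1}^\top\|\le\frac1{2\Lambda}.$$
For each $\ell$ in the window $[\ell_0-T,\ell_0+T]$, guess vectors $p_\ell$ and $p'_\ell$ within distance $1$ of $\Pi_\ell u_\ell$ and $\Pi'_\ell v_\ell$. This takes $O(T\log N)$ bits.

Suppose that all messages on a subinterval $[a-1,b+1]$ are known to within $r$. Two $\gamma$-steps give estimates $\tilde u_a$ and $\tilde v_b$ with error at most $\gamma r+\eta$. On sequences $(\hat h_\ell)_{a\le\ell\le b}$, define the simultaneous update
$$\begin{aligned}
\hat u_a&\leftarrow\tilde u_a,&\hat u_\ell&\leftarrow p_\ell+(I-\Pi_\ell)W_\ell\,\bar x_{\ell-1}(\hat h_{\ell-1})&&(a<\ell\le b),\\
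\hat v_b&\leftarrow\tilde v_b,&\hat v_\ell&\leftarrow p'_\ell+(I-\Pi'_\ell)W_{\ell+1}^\top\,\bar s_{\ell+1}(\hat h_{\ell+1})&&(a\le\ell<b).
\end{aligned}$$
This update contracts by a factor $1/2$ in the norm $\max_\ell|\hat h_\ell|$. By (1), it moves the true sequence by at most $\gamma r+2\eta$. Iterate it $\lceil\log_2R\rceil$ times, starting from zero. The result is within
$$1+2(\gamma r+2\eta)\le2\gamma r+5\eta$$
of the true messages on $[a,b]$. The iteration requires no guesses.

Start with the estimate zero on the whole window, so that $r=R$, and apply this refinement $T$ times. Take $\gamma=\frac14(\log N)^{-1/4}$. Then $h_{\ell_0}$ is found to within $(2\gamma)^TR+10\eta$, which is at most $11\eta$ for some $T=O(\log N/\log\log N)$. Each $\gamma$-step takes $O(\sqrt{\log N}\log\log N)$ bits. The total is $O(\log^2N/\log\log N)$ bits.

Alternatively, guess $p_\ell,p'_\ell$ at all $L$ layers. Run the iteration once on $[1,L]$, with the exact boundary values $u_1=v_L=0$. This takes $O(L\log N)$ bits. The better of the two procedures gives the theorem. $\square$

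### 3.4 Shorter lists for fewer findings

With fewer findings, the backward messages are small at most layers. There they depend only weakly on the forward messages, so the two can be refined alternately.

**Proof of Theorem 2.** We may assume that $\log(L/\delta)\le\log^2N$ and that $N$ exceeds a large constant. In part (a) we may also assume that $N^\alpha$ does. In all other cases Theorem 1 already gives the stated bounds.

*Quiet layers.* Let $\tilde\pi$ be the law obtained by running the network forward with the findings clamped. Each $I_{\ell i}$ has length at most $\tau$, so the conditional probability of a finding varies by a factor of at most $e^{B\tau}$. Thus $\pi\le e^{B\tau K}\tilde\pi$.

Write $\psi_{\ell i}=\psi(\theta_{\ell i}+u_{\ell i})$, and let $0<\omega\le1/(2\tau B)$. Call layer $\ell$ *deviant* if, for some $j$, one of the sums
$$\sum_{i\text{ hidden}}(W_\ell)_{ij}\,s_{\ell i},\qquad\sum_{i\text{ hidden}}(W_{\ell+1})_{ji}\,(x_{\ell i}-\psi_{\ell i})$$
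exceeds $\omega/2$ in magnitude. Under $\tilde\pi$, given the earlier layers, each sum has independent centered terms of size $O(1/N)$. Hoeffding's inequality and successive conditioning give
$$\pi(\text{at least }d\text{ layers are deviant})\le e^{B\tau K}\big(4NL\,e^{-c\omega^2N}\big)^d. \tag{4}$$
Call layer $\ell$ *quiet* if each of the layers $\ell$ and $\ell+1$ is non-deviant and has at most $\omega^2N$ findings. At a quiet layer, $\|v_\ell\|_\infty\le\omega/2+\tau B\omega^2\le\omega$.

At a hidden node, with $\psi$ and $\psi'$ evaluated at $\theta+u$, we have
$$\bar x=\frac{\psi e^v}{1-\psi+\psi e^v},\qquad\bar s=\frac{\psi'\,(e^v-1)}{1-\psi+\psi e^v}. \tag{5}$$
Condition (A1) bounds $\psi'$ and $\psi''$, so $\bar s$ is $C\omega$-Lipschitz in $u$ when $|v|\le\omega$. At a quiet layer, the rows of $W_\ell$ that belong to findings have Frobenius norm at most $\tau\omega$. Therefore, at a quiet layer,
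$$\big|W_\ell^\top\big(\bar s_\ell(\hat u,v)-\bar s_\ell(u,v)\big)\big|\le C\omega|\hat u-u|\qquad\text{whenever }\|v\|_\infty\le\omega. \tag{6}$$

Both parts proceed in *rounds*. A round starts from estimates with error at most $r$ on an interval $[a,b]$. It sweeps backward from $b$ to $a$, updating the $\hat v_\ell$. It then sweeps forward from $a$ to $b-T$, updating the $\hat u_\ell$. Put $r_*=\omega r+\eta$. We show that, for a suitable $T$, the errors on $[a+T,b-T]$ are then at most $C_1r_*$, where $C_1$ does not depend on $\omega$.

*Part (a).* Take $\omega=N^{-\alpha/3}$. By (4) with $d=1$, all layers are quiet with probability at least $1-\delta$.

By (1) and (6), $v_{\ell-1}$ is within $O(r_*)$ of $W_\ell^\top\bar s_\ell(\hat u_\ell,v_\ell)$. Lemma 3 with $\gamma=1/2$ therefore turns an error bound $r'$ for $\hat v_\ell$ into the bound $r'/2+O(r_*)$ for $\hat v_{\ell-1}$, at a cost of $O(1)$ bits. After $T=\lceil\log_2(1/\omega)\rceil$ steps, the backward errors are $O(r_*)$. In the forward sweep, $u_{\ell+1}$ is then within $O(r_*)$ of $W_{\ell+1}\bar x_\ell(u_\ell,\hat v_\ell)$, and the same recursion applies.

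Since $C_1\omega\le N^{-\alpha/4}\le1/2$, a total of $O(1/\alpha)$ rounds reduces the error from $R$ to $O(\eta)$. Since $T=O(\alpha\log N)$, an initial window of length $O(\log N)$ around $\ell_0$ suffices. The procedure guesses $O(\alpha^{-1}\log N)$ bits.

*Part (b).* Here $\omega$ will be a small constant. We show that quiet layers require no guesses at all. Put $z_\ell=\theta_\ell+u_\ell$. Call a diagonal matrix $D$ *admissible* at layer $\ell$ if $0\le D_{ii}\le e^\omega\psi_{\ell i}/z_{\ell i}$ at hidden nodes and $D_{ii}=0$ at findings. Such a matrix has norm at most $e^\omega$.

The noisy-OR function is increasing and concave, with $\psi(0)=0$. Its tangent at $z$, and every chord from $z$ to another positive point, therefore has slope in $[0,\psi(z)/z]$. Also $e^v/(1-\psi+\psi e^v)^2\le e^{|v|}$. By (5) and the mean value theorem, at a quiet layer
$$\bar x_\ell(\hat u,v_\ell)-\bar x_\ell(h_\ell)=D(\hat u-u_\ell),\qquad\bar s_\ell(u_\ell,[\hat v])-\bar s_\ell(h_\ell)=D'(\hat v-v_\ell) \tag{7}$$
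for some admissible $D,D'$. Here $[\hat v]$ denotes $\hat v$ clipped to $[-\omega,\omega]^N$. Clipping only multiplies each diagonal entry by a factor in $[0,1]$.

Put $w_\ell=\theta_{\min}\mathbf 1+u_\ell\le z_\ell$ and $\lambda=(\tau+\theta_{\min}/2)/(\tau+\theta_{\min})<1$. If layer $\ell$ is quiet, $D_\ell$ is admissible and $\omega$ is small enough, then coordinatewise
$$W_{\ell+1}D_\ell w_\ell\le e^\omega(u_{\ell+1}+\omega\mathbf 1)\le\lambda w_{\ell+1}.$$
The first inequality holds because layer $\ell$ is not deviant. The second uses $0\le u_{\ell+1,j}\le\tau$.

All these matrices are nonnegative, and the coordinates of $w_\ell$ lie in $[\theta_{\min},\theta_{\min}+\tau]$. Moreover $W_\ell$ maps a unit vector to a vector with coordinates of magnitude at most $\tau/\sqrt N$. Hence, if layers $\ell,\dots,\ell+t-1$ are quiet,
$$\|W_{\ell+t}D_{\ell+t-1}W_{\ell+t-1}\cdots D_\ell W_\ell\|\le C\lambda^t. \tag{8}$$

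The procedure first guesses which layers of the window are quiet. At a quiet layer the backward sweep sets $\hat v_{\ell-1}=W_\ell^\top\bar s_\ell(\hat u_\ell,[\hat v_\ell])$. By (1), (6) and (7),
$$\hat v_{\ell-1}-v_{\ell-1}=W_\ell^\top D'_\ell(\hat v_\ell-v_\ell)+O(r_*).$$
By the transpose of (8), an error $r'$ at the start of a run of quiet layers becomes at most $C(\lambda^tr'+r_*)$ after $t$ of them. At any other layer the incoming errors are, inductively, $O(r+\eta)$. There a $\gamma$-step with $\gamma=c\omega$ resets the error to at most $2r_*$.

Choose $T$ with $\lambda^T\le\omega$. After $T$ steps all backward errors are $O(r_*)$. At quiet layers the forward sweep sets $\hat u_{\ell+1}=W_{\ell+1}\bar x_\ell(\hat h_\ell)$, which gives
$$\hat u_{\ell+1}-u_{\ell+1}=W_{\ell+1}D_\ell(\hat u_\ell-u_\ell)+O(r_*).$$
With the same resets at the other layers, the forward errors are also $O(r_*)$ after $T$ steps. None of the constants in these error bounds depends on $\omega$.

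Now fix a sufficiently small $\omega\le1/(2C_1)$. Each round replaces $r$ by at most $r/2+C_1\eta$. So $O(\log N)$ rounds and a window of length $O(\log N)$ suffice. At most $K/(\omega^2N)$ layers have more than $\omega^2N$ findings. Together with (4), this shows that with probability at least $1-\delta$ only $O(1+K/N)$ layers fail to be quiet. Each of them costs $O(1)$ bits per round. The total is $O((1+K/N)\log N)$ bits.

In both parts the lists are adequate, and Lemma 2 completes the proof. $\square$

## 4 A matching lower bound

The randomized Exponential Time Hypothesis (ETH) states that, for some $c>0$, no bounded-error randomized algorithm decides 3SAT on $m$ clauses in time $O(2^{cm})$. By the sparsification lemma of Impagliazzo, Paturi and Zane (2001), this is equivalent to the usual formulation in terms of the number of variables.

**Theorem 3** *Assume randomized ETH. There is $c>0$ such that no bounded-error randomized algorithm running in time $O(N^{c\log N/\log\log N})$ approximates $P(f)$ within a factor $\exp(N^{1/6})$. This holds for noisy-OR networks of width $N$ and depth at most $\log^3N$, with weights in $[0,64/N]$, leaks in $[1/2,5]$, and findings only at childless nodes.*

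The construction explains the exponent. Divide each layer into about $k$ channels. Small weights force each channel to attenuate its signal by a factor of order $k$ per layer. A signal survives $2k$ layers if $k\log k$ is a small multiple of $\log N$. With suitable evidence, one signal per layer can be restored to full strength. The network can thus maintain about $\log N/\log\log N$ numbers, each with order $\log N$ bits.

### 4.1 Artificial networks

**The source problem.** Three signs $a,b,c\in\{\pm1\}$ are not all equal exactly when $a+b+c+t=0$ for some sign $t$. Negation is expressed by $a+a'=0$. Let a global sign $z$ represent "false". A clause $a\vee b\vee c$ holds exactly when, for some sign $y$, neither $(a,b,y)$ nor $(-y,c,z)$ is constant.

A 3SAT instance thus becomes a system of at most $m$ equations in $m$ signs, where $m$ is linear in the number of clauses. Each equation sets a sum of at most four unknowns to zero. We take $m$ to be large.

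Put $k=\lceil\sqrt{m/\log m}\,\rceil$ and $d=\lceil m/k\rceil$. Split the equations into $k$ blocks of at most $d$ equations. Add the equations of each block with multipliers $1,5,\dots,5^{d-1}$. Each left side is an integer in $[-4,4]$, so the combination vanishes only if all of them do. We obtain a nonnegative integer $k\times m$ matrix $A$, with row sums below $5^d$, such that the formula is satisfiable if and only if
$$A\chi=0\quad\text{for some }\chi\in\{\pm1\}^m.$$
Set
$$\gamma=\frac1{4k},\quad\Gamma=\max\{5^d,\ \gamma^{-(2k+1)},\ mk\},\quad n=2k\Gamma^{100},\quad N=8n,\quad\rho=n^{-1/3}.$$
Then $\Gamma\le n^{0.01}$ and $\log N=\Theta(\sqrt{m\log m})$. In particular,
$$\log^2N/\log\log N=\Theta(m). \tag{9}$$

The network consists of groups of nodes. The *signal* $y_G\in[-1,1]$ of a group $G$ is twice its fraction of active nodes, minus one. A total input $z_0+\sum_Gc_Gy_G$ with $c_G\ge0$ is implemented by weights $2c_G/|G|$ and leak $z_0-\sum_Gc_G$.

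**Registers.** A register has a parameter $\beta\in\{1,2\}$ and occupies three consecutive layers.

- The first holds a *root group* of $n$ parentless nodes with prior log-odds $2\beta$. Its signal $y$ is the value of the register.
- The second holds $n$ hidden nodes with input $z=5+2\beta y$.
- The third holds $n$ negative findings. Each has leak $1$ and weight $t/n$ from every node of the second group, where $t=\log(1+e^5)$.

Summing out a node of the second group gives the factor
$$e^{-z}+(1-e^{-z})e^{-t}=2e^{-t}e^{-\beta y}\cosh\beta y.$$
The prior cancels the resulting $e^{-\beta ny}$. Given the register's own findings, its value therefore has the law
$$P_\beta(y)\propto2^{-n}\binom n{n(1+y)/2}\cosh^n\beta y$$
on the grid of spacing $2/n$ in $[-1,1]$. By the entropy bounds for binomial coefficients, the right side lies between $e^{-n\Phi_\beta(y)}/(n+1)$ and $e^{-n\Phi_\beta(y)}$, where
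$$\Phi_\beta(y)=\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)}-\log\cosh\beta y.$$

A register with $\beta=1$ is *analog*. From $y^2/2-y^4/12\le\log\cosh y\le y^2/2$ we get $y^4/12\le\Phi_1(y)\le y^4$. Hence
$$P_1(y)\ge\frac1{e(n+1)^2}\ \text{ at grid points with }|y|\le n^{-1/4},\qquad P_1(|y|>\sqrt\zeta)\le(n+1)^2e^{-n\zeta^2/12}. \tag{10}$$
The use of a critical mean-field block as a continuous variable goes back to Simon and Griffiths (1973).

A register with $\beta=2$ is a *sign register*. The derivative $\Phi_2'(y)=\operatorname{artanh}y-2\tanh2y$ is strictly convex on $(0,1)$. It vanishes at $0$, is negative at $1/2$, and tends to infinity at $1$. So $\Phi_2$ has exactly two minimizers $\pm y_*$, both nondegenerate, with $y_*>1/2$. It follows that $\Phi_2(y)-\Phi_2(y_*)\ge c(|y|-y_*)^2$. The law $P_2$ is symmetric, and comparison with the grid point nearest to $y_*$ gives
$$P_2\big(\big||y|-y_*\big|>\zeta\big)\le Cn^2e^{-cn\zeta^2}. \tag{11}$$

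**Wires.** A wire is a chain of groups of $n/k$ hidden nodes, one group per layer, beginning just after the root group of an analog register. Each node has input $\log2+\gamma y$, where $y$ is the signal of the preceding group. The new signal has conditional mean $1-e^{-\gamma y}$. By Hoeffding's inequality, it deviates from this mean by more than $\zeta$ with probability at most $2e^{-n\zeta^2/(2k)}$.

**Layout.** For $1\le j<m$ and $1\le i\le k$, place an analog register with value $Y_{ji}$ and root in layer $(j-1)k+i$. Run its wire through layer $(j+1)k+1$. For $1\le j\le m$, place a sign register with value $X_j$ and root in layer $jk+1$.

In layer $jk+1$, the wire of $Y_{ji}$ has taken $k+1-i$ steps. Call its signal $U_{ji}$. The wire of $Y_{j-1,i}$ has taken $2k+1-i$ steps. Call its signal $V_{ji}$. Set $Y_{0i}=Y_{mi}=V_{1i}=U_{mi}=0$.

For each $1\le j\le m$ and $1\le i\le k$, place $n/k$ positive and $n/k$ negative findings in layer $jk+2$. These *test findings* all have input $\log2+\Delta_{ji}$, where
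$$\Delta_{ji}=\gamma^iV_{ji}+\gamma^{k+i}U_{ji}+\gamma^{2k+1}\rho A_{ij}X_j/y_*.$$
All three coefficients lie in $[0,\gamma]$.

A layer contains at most $3n$ nodes of analog registers, $n$ nodes of sign registers, $2n$ wire nodes and $2n$ test findings. The width is thus at most $N$. All weights lie in $[0,8/n]=[0,64/N]$, and all leaks lie in $(1/2,5)$. The depth is $mk+3\le\log^3N$.

### 4.2 Analysis

**Proof of Theorem 3.** A positive and a negative finding with common input $\log2+\Delta$ have joint probability $\frac14\big(1-(1-e^{-\Delta})^2\big)$. Therefore
$$P(f)=Z_0\,\mathrm E[\Psi],\qquad\Psi=\prod_{j,i}\big(1-(1-e^{-\Delta_{ji}})^2\big)^{n/k}\le1.$$
In this expectation the registers are independent with laws $P_1$ and $P_2$, and the wires are run forward. The constant $Z_0$ is $4^{-mn}$ times the product of the probabilities of the registers' own findings. Each of those is a sum of $n+1$ explicit terms, so $Z_0$ is computable in time $\mathrm{poly}(n)$.

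Call an outcome *$\zeta$-accurate* if all $|Y_{ji}|\le\sqrt\zeta$, all $\big||X_j|-y_*\big|\le\zeta$, and every wire signal is within $\zeta$ of its conditional mean. On such an outcome, with $\zeta\le1/4$, the successive signals $y_0,y_1,\dots$ along a wire satisfy $|y_t-\gamma^ty_0|\le2\zeta$. Indeed, by induction $|y_t|\le2\sqrt\zeta$, so the next error is at most $2\gamma\zeta+(\gamma y_t)^2+\zeta\le2\zeta$. Consequently
$$|\Delta_{ji}-\gamma^{2k+1}E_{ji}|\le5\gamma\zeta\le\zeta,\qquad E_{ji}:=Y_{j-1,i}+Y_{ji}+\rho A_{ij}\operatorname{sign}X_j. \tag{12}$$

*Satisfiable case.* Suppose $A\chi=0$, and take $\zeta=n^{-0.45}$. Consider the $\zeta$-accurate outcomes in which $\operatorname{sign}X_j=(-1)^j\chi_j$ and $Y_{ji}$ is the grid point nearest to
$$-(-1)^j\rho\sum_{t\le j}A_{it}\chi_t.$$
This expression vanishes for $j=0$ and $j=m$, as required. It has magnitude at most $\rho\Gamma=o(n^{-1/4})$. By (10), (11) and the bound on wire noise, these outcomes have total probability at least $\frac12\,3^{-m}\big(e(n+1)^2\big)^{-mk}$.

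On these outcomes $|E_{ji}|\le2/n$, so $|\Delta_{ji}|\le2\zeta$ by (12). There are $mn$ pairs of test findings, so $\Psi\ge e^{-16mn\zeta^2}\ge\exp(-16n^{0.11})$. Hence
$$\mathrm E[\Psi]\ge\exp(-n^{0.12}).$$

*Unsatisfiable case.* Take $\zeta=n^{-0.4}$. An outcome fails to be $\zeta$-accurate with probability at most $\mathrm{poly}(n)\exp(-cn^{0.19})$.

On a $\zeta$-accurate outcome, put $\chi_j=(-1)^j\operatorname{sign}X_j$. Some row $i$ has $|(A\chi)_i|\ge1$. The analog values telescope:
$$\sum_{j=1}^m(-1)^jE_{ji}=\rho\,(A\chi)_i.$$
So $|E_{ji}|\ge\rho/m$ for some $j$. By (12), $|\Delta_{ji}|\ge\rho/\Gamma^2-\zeta\ge n^{-0.36}$. Since $|\Delta_{ji}|\le1$, we have $|1-e^{-\Delta_{ji}}|\ge|\Delta_{ji}|/2$. This one group of test findings forces $\Psi\le\exp(-n^{0.27}/4)$. Hence
$$\mathrm E[\Psi]\le\exp(-n^{0.18}).$$

Since $N^{1/6}=o(n^{0.18})$, an approximation within a factor $\exp(N^{1/6})$ distinguishes the two cases. Rounding all parameters to rationals with error at most $N^{-4}$ changes $\log P(f)$ by $o(1)$, by (A1). The reduction takes time $\mathrm{poly}(N)=2^{o(m)}$.

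By (9), an inference algorithm with running time $O(N^{c\log N/\log\log N})$ would decide 3SAT in time $2^{O(cm)+o(m)}$. For small enough $c$, this contradicts the hypothesis. $\square$

## 5 Conclusions and extension to undirected networks

We have shown that relative error inference in layered networks with weights $O(1/N)$ costs $N^{\Theta(\log N/\log\log N)}$ in the worst case, up to factors polynomial in the depth and the inverse accuracy. The upper bound is unconditional, and the lower bound assumes randomized ETH. For leaky noisy-OR networks, the transition from polynomial to superpolynomial time occurs between $O(N)$ and $N\log^3N$ findings. In particular, when all findings lie in the last layer, inference takes polynomial time at every depth.

The proof of Theorem 1 never uses the fact that the factors $e^{g_{\ell i}}$ are normalized. Taking $g_{\ell i}(a,u)=a(\theta_{\ell i}+u)$ gives the same guarantee for sampling from a deep Boltzmann machine satisfying (A2), and for estimating its partition function. This holds at every fixed temperature and with arbitrary external fields.

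The constants in our exponents are large, and we do not claim that the algorithm is practical as it stands. We also leave open whether it can be derandomized, and whether deep sigmoid networks with $\Theta(N)$ findings admit polynomial-time inference.
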